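# Noise rectification in sampled-data control systems: a sharp square-root law for event-triggered sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Itô system whose linear feedback is sampled at intervals of at most $\tau$ and then held. For plants with linear growth and a quadratic Lyapunov function, Huang gave a stability bound on $\tau$ that shrinks like the square of the designed decay rate $\alpha$. We ask whether the square is real. The answer depends on whether the sampler may watch the state between samples. If each instant is fixed at the preceding sample, the largest interval that is safe for the whole class is of order $\alpha$ as $\alpha\to0$. If the instants are stopping times, it is asymptotic to $\alpha^2/(\kappa b\gamma)^2$. Here $b$ bounds the gain, $\gamma$ bounds the noise, and $\kappa=0.6388\ldots$ comes from optimal stopping. A hold with one extra filter, fed only by the samples, restores the order $\alpha$ for all such triggers. For an individual linear plant, under an eigenfunction and ergodicity assumption that is generic when $p=2$, the worst and best triggers move the $p$th moment Lyapunov exponent by $\pm\kappa\Gamma\sqrt\tau+o(\sqrt\tau)$, where $\Gamma$ is an explicit ergodic average.

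## I. Introduction

A feedback law is usually designed in continuous time and run on a computer. The standard certificate for the implementation is a maximum allowable sampling interval. For a deterministic plant, a certificate covering all sampling sequences also covers every event trigger with that timeout, because a trigger merely selects one of the sequences. For a stochastic plant this argument fails, because the selected instants are correlated with the noise.

Sufficient sampling bounds for Itô systems were obtained in [1], [2] and improved by Huang [3]. Briat [4] gave dwell-time conditions for linear plants that are exact for periodic sampling. Recent work treats exact scalar thresholds [5], control-dependent noise [6] and locally Lipschitz plants [7], all under periodic sampling. Work on stochastic event-triggered control, such as [8]–[10], designs particular triggers and proves their stability or performance. We know of no result that determines how far the choice of trigger can move the growth rate under a given timeout.

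Our question comes from [3, Theorem 4]. That theorem expresses a sampling bound through three design constants alone, so one can ask for the best bound those constants permit. The conclusion of [3] also proposes an extension to event-triggered mechanisms. We ask:

*Must the allowable sampling interval vanish like the square of the decay rate, and does the answer depend on how the instants are chosen?*

Theorem 1 gives explicit bounds that improve [3, Theorem 4] for all values of the constants, even under event triggering. Theorem 2 answers the question. Theorem 3 removes the loss by changing the hold. Theorem 4 computes the extreme exponents of an individual linear plant.

The mechanism is that a Brownian motion $\beta$ can have $\mathbb E\int_0^\sigma\beta\,dt\ne0$ at a stopping time $\sigma$. A trigger can therefore turn noise into drift. Fukasawa [11] identified this bias in finite-horizon limit theorems for Riemann sums. The underlying Brownian stopping problem was solved by Miroshnichenko [12]. Our contribution is the resulting infinite-horizon stability theory, with matching bounds over all triggers.

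## II. A class of sampled-data systems with state-dependent sampling

Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfy the usual conditions and carry an $m$-dimensional $\{\mathcal F_t\}$-Brownian motion $W$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

Given sampling instants $0=t_0<t_1<\cdots$, put $t_*=t_k$ on $[t_k,t_{k+1})$ and $y(t)=x(t)-x(t_*)$. Consider
$$
dx=[f(x)+Kx(t_*)]\,dt+g(x)\,dW=[F(x)-Ky]\,dt+g(x)\,dW, \tag{1}
$$
where $x(0)=x_0\in\mathbb R^n$ and $F(x)=f(x)+Kx$. The functions $f,g$ are locally Lipschitz and bounded by a multiple of $|x|$. The solution is then constructed interval by interval and has all moments.

**Definition 1.** The class $\mathcal E(\tau)$ consists of the sequences of stopping times with $\delta\le t_{k+1}-t_k\le\tau$ for some constant $\delta>0$, which may depend on the sequence. The *scheduled* class $\mathcal S(\tau)\subset\mathcal E(\tau)$ consists of those for which $t_{k+1}$ is $\mathcal F_{t_k}$-measurable. A *periodic event trigger* generates a sequence in $\mathcal E(\tau)$ by deciding at multiples of $\tau/N$, for some integer $N$, whether to sample. Its decision uses only $x(t_*)$, $x(t)$ and $t-t_*$.

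Deterministic and self-triggered sampling are both scheduled.

**Definition 2.** The system is *stable on* a class if there are $C,\mu>0$ such that $\mathbb E|x(t)|^2\le C|x_0|^2e^{-\mu t}$ for all $t$, all $x_0$ and all sequences in the class. For $p>0$ and a given sequence, let
$$\Lambda_p=\limsup_{t\to\infty}t^{-1}\ln\mathbb E|x(t)|^p .$$

**Assumption 1.** There are $\alpha,b,\phi,\gamma>0$ with $\gamma^2\le2\phi$ such that $\|K\|\le b$ and, for all $x$,
$$
2x^TF(x)+|g(x)|^2\le-2\alpha|x|^2,\qquad |F(x)+\alpha x|\le\phi|x|,\qquad |g(x)|\le\gamma|x|. \tag{2}
$$

The first two inequalities imply the third with $\gamma^2=2\phi$. In that case Assumption 1 is exactly the hypothesis of [3, Theorem 4], in coordinates where the Lyapunov function is $|x|^2$, with $\bar\alpha=\alpha$, $\bar\alpha_b=b^2$ and $\bar\alpha_f=\phi^2$. Put $\ell=\alpha+\phi$. The bound proved there for deterministic sequences is, by [3, Remark 4],
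$$
T_H=\max_{0<q<1}\frac{-q\ln q}{2b\,(q+\ell\sqrt q/\alpha+b\phi/\alpha^2)}\sim\frac{\alpha^2}{2e\,b^2\phi}\qquad(\alpha\to0). \tag{3}
$$

Let $T_{\mathcal S}$ be the supremum of the $\tau$ for which every system satisfying Assumption 1, in any dimension, is stable on $\mathcal S(\tau)$. Define $T_{\mathcal E}$ likewise with $\mathcal E(\tau)$.

## III. Estimates over one sampling interval

Let $\Phi$ be the standard normal distribution function, and let $\kappa=0.6388\ldots$ be the unique root in $(0,1)$ of
$$
\kappa^3\Phi(\kappa)=(1-\kappa^2)\Phi'(\kappa). \tag{4}
$$

**Lemma 1.** (i) Let $M(t)=\int_0^t\zeta\,dW$, where $\zeta$ is a progressive row vector with $|\zeta|\le a$. Every stopping time $\sigma\le\tau$ satisfies
$$\Big|\mathbb E\int_0^\sigma M\,dt\Big|\le\kappa a\sqrt\tau\,\mathbb E\sigma .$$

(ii) Let $0<\kappa'<\kappa$. For a path $\omega$, let $R(\omega)$ be the first $s\in\{1/N,2/N,\dots,1\}$ such that $s=1$ or $\omega(s)<\kappa'-\kappa\sqrt{1-s}$. If $N$ is large, a standard Brownian motion $\beta$ satisfies $\mathbb E\int_0^{R(\beta)}(\beta-\kappa')\,ds>0$.

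This adapts the stopping problem of [12] to our needs. A proof is given in the Appendix.

The *one-interval process* is the solution of (1) with $x(0)=\xi$ and no further sampling, so that $y=x-\xi$. A trigger may stop very early, so all errors must be measured against $\mathbb E\sigma$.

**Lemma 2.** Let $|\xi|=1$ and $c\in\mathbb R^n$. Suppose that $|F(x)|\vee|g(x)|\le L|x|$ and $\|K\|\vee|c|\vee\tau\le L$. Let $\sigma\le\tau$ be a stopping time. The following hold with constants $C$ depending only on $L$ and $q$.

(a) For integers $q\ge1$,
$$\mathbb E\int_0^\sigma|y|^{2q}dt\le C\tau^q\,\mathbb E\sigma,\qquad \mathbb E|y(\sigma)|^{2q}\le C\tau^{q-1}\,\mathbb E\sigma .$$

(b) We have
$$\Big|\mathbb E\int_0^\sigma c^Ty\,dt\Big|\le(\kappa a\sqrt\tau+C\tau)\,\mathbb E\sigma .$$
One may take $a=\gamma|c|$ if $|g(x)|\le\gamma|x|$, or $a=|c^Tg(\xi)|$ if $g$ is $L$-Lipschitz, or $a=0$ if $\sigma$ is deterministic.

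(c) Let $g$ be $L$-Lipschitz and $\varepsilon>0$. There are $N$ and $\tau_0>0$, depending only on $\varepsilon$ and $L$, such that for $\tau\le\tau_0$ a periodic event trigger produces a time $\sigma_c\in\{\tau/N,\dots,\tau\}$ with
$$\mathbb E\int_0^{\sigma_c}c^Ty\,dt\ge\big(\kappa|c^Tg(\xi)|-\varepsilon\big)\sqrt\tau\,\mathbb E\sigma_c .$$

*Proof.* (a) Put $m_q(t)=\mathbb E|y(t\wedge\sigma)|^{2q}$ and $I_q=\mathbb E\int_0^\sigma|y|^{2q}dt$, so that $I_0=\mathbb E\sigma$. The Itô drift of $|y|^{2q}$ is at most $C(|y|^{2q-2}+|y|^{2q})$. Hence $m_q(t)\le CI_{q-1}+C\int_0^tm_q$. Gronwall's inequality gives $m_q\le CI_{q-1}$, and so $I_q\le\int_0^\tau m_q\le C\tau I_{q-1}$. Induction proves (a).

(b) Let $M=\int\zeta\,dW$, with $\zeta=c^Tg(x)/(|x|\vee1)$ in the first and third cases and $\zeta=c^Tg(\xi)$ in the second. In each case $|c^Tg(x)-\zeta|\le C|y|$. By (a), the remainder $\varrho=c^Ty-M$ satisfies
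$$
\mathbb E|\varrho(t\wedge\sigma)|^2\le C\tau\,\mathbb E\int_0^\sigma(1+|y|^2)\,dt+CI_1\le C\tau\,\mathbb E\sigma. \tag{5}
$$
Integrating in $t$ and applying the Cauchy–Schwarz inequality gives
$$
\mathbb E\int_0^\sigma|\varrho|\,dt\le C\tau\,\mathbb E\sigma. \tag{6}
$$
In the first two cases $|\zeta|\le a$, and Lemma 1(i) applies. In the third, $\mathbb E\int_0^\sigma M\,dt=0$.

(c) Let $a=|c^Tg(\xi)|\le L^2$. If $a\le\varepsilon/2$, take $\sigma_c=\tau$ and use the deterministic case of (b).

Otherwise choose $\kappa'\in(0,\kappa)$ with $(\kappa-\kappa')L^2\le\varepsilon/2$, and take $N$ from Lemma 1(ii). Let $\sigma_c$ be the first $t\in\{\tau/N,\dots,\tau\}$ such that
$$
t=\tau\quad\text{or}\quad c^Ty(t)<a\big(\kappa'\sqrt\tau-\kappa\sqrt{\tau-t}\big). \tag{7}
$$
Thus $\sigma_c=\tau R(\omega)$, where $\omega(s)=c^Ty(\tau s)/(a\sqrt\tau)$.

With $M=c^Tg(\xi)W$, the process $\beta(s)=M(\tau s)/(a\sqrt\tau)$ is a standard Brownian motion. By (5) with $\sigma=\tau$, we have $\mathbb E|\omega(s)-\beta(s)|^2\le C\tau/\varepsilon^2$. Each $\beta(j/N)$ has a density, so $\mathbb P\{R(\omega)\ne R(\beta)\}\to0$ as $\tau\to0$, at a rate depending only on $\varepsilon$ and $L$.

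For small $\tau$, Lemma 1(ii) and the Cauchy–Schwarz inequality therefore give $\mathbb E\int_0^{R(\omega)}(\beta-\kappa')\,ds\ge0$. This says that $\mathbb E\int_0^{\sigma_c}M\,dt\ge\kappa'a\sqrt\tau\,\mathbb E\sigma_c$. Now use (6). ∎

Our one-interval estimates are uniform in $\xi$ and $\sigma$. Their proofs also apply to conditional expectations given $\mathcal F_0$, with $\xi$ and the "deterministic" times $\mathcal F_0$-measurable. We use them in that form for the filtration $\{\mathcal F_{t_k+t}\}$, and (8) below is understood accordingly. A nonzero initial state is normalized by dividing the solution by $|\xi|$, which preserves all the bounds on $F$ and $g$. A zero sample keeps the solution at zero.

**Lemma 3.** Let $U$ be continuous, positive off the origin and positively homogeneous of degree $p>0$. For $\lambda\in\mathbb R$, consider the one-interval inequality
$$
\mathbb E\,e^{-\lambda\sigma}U(x(\sigma))\le U(\xi)\qquad\text{for all }\xi. \tag{8}
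$$

(i) If (8) holds for all stopping times $\sigma\le\tau$, then $\mathbb EU(x(t))\le e^{\lambda t}U(x_0)$ on $\mathcal E(\tau)$. If it holds for all deterministic $\sigma\le\tau$, the same is true on $\mathcal S(\tau)$.

(ii) If (8) holds for the time produced by a periodic event trigger, then $\Lambda_p\le\lambda$ for that trigger.

For $x_0\neq0$, both statements remain true with the inequalities in (8) and in the conclusions reversed.

*Proof.* Put $Z(t)=e^{-\lambda t}U(x(t))$. In (i), $Z(t_k\wedge t)$ is a supermartingale in $k$, or a submartingale in the reversed case. It equals $Z(t)$ once $k\ge t/\delta$.

In (ii), $\mathbb EZ(t_k)\le U(x_0)$. Linear growth gives
$$
\mathbb E\Big[\sup_{t_k\le s\le t_{k+1}}|x(s)|^p\,\Big|\,\mathcal F_{t_k}\Big]\le C|x(t_k)|^p. \tag{9}
$$
Summing over the events $\{t-\tau<t_k\le t\}$, $k\le Nt/\tau$, yields $\mathbb E|x(t)|^p\le C(1+Nt/\tau)e^{\lambda t}U(x_0)$.

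In the reversed case, $\mathbb EZ(t_k)\ge U(x_0)$. The time $t_k$ takes at most $Nk$ values, all at least $k\tau/N$. One of them, say $s_k$, therefore satisfies $\mathbb EZ(s_k)\ge U(x_0)/(Nk)$. Hence $\Lambda_p\ge\lambda$. ∎

## IV. Stability of nonlinear sampled-data systems

### A. The zero-order hold

**Theorem 1.** Let Assumption 1 hold. System (1) is stable on $\mathcal S(\tau)$ if
$$
\tau<\frac1b\ln\Big(1+\frac{2\alpha}{3\ell}\Big), \tag{10}
$$
and it is stable on $\mathcal E(\tau)$ if
$$
b\gamma\sqrt\tau+\frac2\pi\,b(\ell+\alpha)\tau<\alpha. \tag{11}
$$
In both conditions, $\ell$ may be replaced by any constant with $|F(x)|\le\ell|x|$.

*Proof.* *Step 1: reduction.* Let $|\xi|=1$. It suffices to find a uniform $\varepsilon>0$ such that
$$
\mathbb E|x(\sigma)|^2\le1-\varepsilon\,\mathbb E\sigma \tag{12}
$$
for the relevant times $\sigma\le\tau$. Indeed, for $|\mu|\le1$, Lemma 2(a) gives
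$$
\mathbb E\big[|e^{\mu\sigma}-1|\,|x(\sigma)|^2\big]\le C|\mu|\,\mathbb E\big[\sigma+\tau|y(\sigma)|^2\big]\le C|\mu|\,\mathbb E\sigma. \tag{13}
$$
So Lemma 3(i) applies with $U=|x|^2$ and some $\lambda<0$.

*Step 2: scheduled sampling.* Put $v(t)=\mathbb E|x(t)|^2$ and $\bar y(t)=\mathbb Ey(t)$. Since $v'(0)\le-2\alpha$, there is a maximal interval $[0,t']\subset[0,\tau]$, with $t'>0$, on which $v\le1$. We show that $v(t)\le1-\varepsilon t$ there. This forces $t'=\tau$ and proves (12).

On $[0,t']$ we have $|\bar y'|\le\ell+b|\bar y|$. Hence
$$
|\bar y|\le\frac\ell b(e^{bt}-1),\qquad \mathbb E|y|^2=v-1-2\xi^T\bar y\le v-1+2|\bar y|. \tag{14}
$$
By Itô's formula and (2),
$$
v'\le-2\alpha v-2\xi^TK\bar y-2\mathbb E[y^TKy]\le2(b-\alpha)(v-1)+6\ell(e^{bt}-1)-2\alpha .
$$
Integrating, with the substitution $r=e^{bs}$, gives
$$
v(t)-1\le\frac{e^{2(b-\alpha)t}}b\int_1^{e^{bt}}r^{2\alpha/b-3}\,[6\ell(r-1)-2\alpha]\,dr .
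$$

Suppose that $2\alpha\le3b$. The weight is then nonincreasing and the bracket is increasing. The mean of the bracket is at most $3\ell(e^{b\tau}-1)-2\alpha$, which is negative by (10). Chebyshev's integral inequality gives $v(t)\le1-\varepsilon t$.

Suppose instead that $2\alpha>3b$. By (10) and (14), $\mathbb E|y|^2\le4\alpha/(3b)$. Therefore
$$v'\le-\alpha v+\frac{b^2}{\alpha}\mathbb E|y|^2\le-\alpha\Big(v-\frac89\Big),$$
and again $v(t)\le1-\varepsilon t$.

*Step 3: stopping times.* Put $X^2=\mathbb E\int_0^\sigma|x|^2dt$ and $Y^2=\mathbb E\int_0^\sigma|y|^2dt$. Write $y=D+M$, where $D=\int(F-Ky)\,dt$ and $M=\int g\,dW$.

As in the deterministic analysis of [13], we use Wirtinger's inequality
$$\int_0^\sigma|D|^2dt\le\Big(\frac{2\tau}\pi\Big)^2\int_0^\sigma|D'|^2dt,$$
which holds pathwise. Also,
$$\mathbb E\int_0^\sigma|M|^2dt\le\int_0^\tau\mathbb E|M(t\wedge\sigma)|^2dt\le\tau\gamma^2X^2 .$$
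Thus
$$Y\le\frac{2\tau}\pi(\ell X+bY)+\gamma\sqrt\tau\,X .$$
By (11), $bY\le\alpha'X$ for a constant $\alpha'<\alpha$. Consequently
$$\mathbb E|x(\sigma)|^2-1\le-2\alpha X^2+2bXY\le-2(\alpha-\alpha')X^2 .$$
Since $1\le|x|+|y|$, we have $\mathbb E\sigma\le(1+\alpha/b)^2X^2$, and (12) follows. ∎

**Remark 1.** Both conditions strictly improve (3). Take $\tau=T_H$, $A=2b^2\phi\tau/\alpha^2$ and $B=b\ell\tau/\alpha$. With $s=\sqrt q$ at the maximizer, (3) gives
$$A+2B\le A/s+2B\le-2s\ln s\le2/e .$$
The left side of (11), divided by $\alpha$, is then at most $\sqrt A+4B/\pi\le\pi/8+4/(\pi e)<1$. Also $b\tau\le\alpha/(e\ell)<(\alpha/\ell)\ln(5/3)$, which implies (10) by concavity.

Almost sure exponential stability holds too. The bound $\mathbb Ee^{\mu t_k}|x(t_k)|^2\le|x_0|^2$, together with (9) and $t_k\ge k\delta$, gives $\sum_k\mathbb E\sup_{[t_k,t_{k+1}]}e^{\mu t/2}|x(t)|^2<\infty$.

**Theorem 2.** Fix $b,\phi,\gamma>0$ with $\gamma^2\le2\phi$. As $\alpha\to0$,
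$$
\Big(\frac23-o(1)\Big)\frac\alpha{b\phi}\le T_{\mathcal S}\le(2+o(1))\frac\alpha{b\phi},\qquad T_{\mathcal E}=(1+o(1))\frac{\alpha^2}{\kappa^2b^2\gamma^2}. \tag{15}
$$
The upper bound on $T_{\mathcal E}$ is realized by periodic event triggers acting on the scalar system
$$
dx=\big[-(\alpha+b+\gamma^2/2)\,x+b\,x(t_*)\big]dt+\gamma x\,dW. \tag{16}
$$
This system is stable on $\mathcal S(\tau)$ for every $\tau$.

*Proof.* *Step 1: $T_{\mathcal S}$.* The lower bound is (10). For the upper bound, identify $\mathbb R^2$ with $\mathbb C$ and take $g=0$, $F(x)=\zeta x$ and $Kx=ibx$, where $\zeta=-\alpha+i\phi$. One period $\tau$ multiplies the state by
$$1+\zeta\tau+\tfrac12\zeta(\zeta-ib)\tau^2+O(\tau^3).$$
The squared modulus of this factor is $1-2\alpha\tau+(b\phi+2\alpha^2)\tau^2+O(\tau^3)$. It exceeds one when $\tau=\theta\alpha/(b\phi)$, $\theta>2$ is fixed and $\alpha$ is small.

*Step 2: lower bound on $T_{\mathcal E}$.* Let $\tau=\theta^2\alpha^2/(\kappa b\gamma)^2$, $|\xi|=1$ and $c=-2K^T\xi-4\alpha\xi$. Itô's formula, (2) and Lemma 2(a) give
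$$
\begin{aligned}
\mathbb E|x(\sigma)|^2-1&\le\mathbb E\int_0^\sigma\big[-2\alpha|x|^2-2x^TKy\big]dt\\
&=-2\alpha\,\mathbb E\sigma+\mathbb E\int_0^\sigma c^Ty\,dt+O(\tau)\,\mathbb E\sigma .
\end{aligned}\tag{17}
$$
Since $|c|\le2b+4\alpha$, Lemma 2(b) bounds this by $[2(\theta-1)\alpha+O(\alpha^2)]\,\mathbb E\sigma$, uniformly over the class. For $\theta<1$ and small $\alpha$, this is (12).

*Step 3: upper bound on $T_{\mathcal E}$.* System (16) satisfies Assumption 1. For this system (17) is an equality, and $|c^Tg(\xi)|=(2b+4\alpha)\gamma$. Let $\theta>1$, and apply Lemma 2(c) with $\varepsilon=(\theta-1)\kappa b\gamma/\theta$. Then
$$\mathbb E|x(\sigma_c)|^2-1\ge[(\theta-1)\alpha-O(\alpha^2)]\,\mathbb E\sigma_c .$$
For small $\alpha$, (13) gives the reverse of (8) with some $\lambda>0$. Lemma 3(ii) yields $\Lambda_2>0$.

*Step 4: scheduled sampling of (16).* By symmetry take $\xi=1$. The mean of the one-interval process decreases from $1$, so $v'\le-2(\alpha+b)v+2b$. Hence
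$$v(t)\le1-\frac{\alpha}{\alpha+b}\big(1-e^{-2(\alpha+b)t}\big).$$
This gives (12) for deterministic times in any bounded interval. ∎

**Remark 2.** For Huang's class, $\gamma^2=2\phi$, we obtain $T_{\mathcal S}/T_H\to\infty$ and $T_{\mathcal E}/T_H\to e/\kappa^2\approx6.66$. So (3) loses a full power of $\alpha$ for the sequences it was stated for, but has the correct order for event-triggered ones.

### B. A compensated hold

For a bounded stopping time, $\mathbb E\int_0^\sigma\beta\,dt=\mathbb E[\sigma\beta(\sigma)]$. The bias can therefore be estimated from the samples and their times, without knowing the trigger. We feed this estimate back by replacing the input $Kx(t_*)$ with $K(x(t_*)+\eta(t))$, where $\eta(0)=0$ and
$$
\dot\eta=-\eta/\tau\quad(t\ne t_k),\qquad \eta(t_k)=\eta(t_k^-)+\frac{t_k-t_{k-1}}\tau\big(x(t_k)-x(t_{k-1})\big). \tag{18}
$$

**Theorem 3.** Fix $b,\phi,\gamma$ and $\theta\in(0,1)$. For all sufficiently small $\alpha$, every system satisfying Assumption 1 and equipped with the hold (18) is stable on $\mathcal E(\tau)$ whenever
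$$
0<\tau\le\frac{\theta\alpha}{b(\phi+\gamma^2)}. \tag{19}
$$

*Proof.* Constants below depend only on $b,\phi,\gamma$, and we take $\alpha,\tau\le1$. Let $r=(t-t_*)/\tau\in[0,1]$ and define
$$w=\eta+ry,\qquad u=y-\eta=(1+r)y-w,\qquad z=x+\tau Kw .$$
By (18), $w$ and $z$ do not jump. Direct differentiation gives
$$
\begin{aligned}
dx&=(F-Ku)\,dt+g\,dW,\\
dw&=\tau^{-1}u\,dt+r\,dx,\\
dz&=F\,dt+g\,dW+\tau rK\,dx .
\end{aligned}
$$

Put $\rho^2=|y|^2+|w|^2$. The drift of $|z|^2$ is
$$2x^TF+|g|^2+2\tau r\big(x^TKF+\operatorname{tr}g^TKg\big)+O\big(\tau|x|\rho+\tau^2|x|^2+\tau^2\rho^2\big).$$
By (2) and Young's inequality, it is at most
$$\big[-2\alpha+2\tau b(\ell+\gamma^2)+C\tau^{3/2}\big]|x|^2+\big(\tfrac14\sqrt\tau+C\tau^2\big)\rho^2 .$$

The function $Q=\tau[5(1-r)|y|^2+|w|^2]$ is nonnegative and does not increase at sampling instants. Since $2w^Tu\le4|y|^2-|w|^2$, its drift is at most $-\rho^2+C\tau(|x|^2+\rho^2)$.

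For small $\tau$, the drift of $\mathcal V=|z|^2+\sqrt\tau\,Q$ is therefore at most
$$-\big[2\alpha-2\tau b(\ell+\gamma^2)-C\tau^{3/2}\big]|x|^2-\tfrac12\sqrt\tau\,\rho^2 .$$
Under (19), the bracket is at least $2(1-\theta)\alpha-O(\alpha^{3/2})>0$. Since $\mathcal V\le C(|x|^2+\rho^2)$, the drift is at most $-\mu\mathcal V$ for some $\mu>0$.

These inequalities are pointwise, so they hold whatever the stopping times are. Thus $\mathbb E\mathcal V(t)\le e^{-\mu t}|x_0|^2$. Finally, $|x|^2\le2|z|^2+2b^2\tau^2|w|^2\le C\mathcal V$. ∎

## V. Lyapunov exponents of linear sampled-data systems

We now show that the effect is not confined to extremal plants. Let $F(x)=Fx$ and $g(x)=[G_1x\ \cdots\ G_mx]$. Assumption 1 is not required. The generator of the continuous closed loop is
$$\mathcal LU=U_xFx+\tfrac12\sum_j(G_jx)^TU_{xx}G_jx .$$

**Assumption 2.** For a given $p>0$, there are $\lambda_p\in\mathbb R$ and an even function $V$, smooth and positive on $\mathbb R^n\setminus\{0\}$ and homogeneous of degree $p$, such that $\mathcal LV=\lambda_pV$.

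Then $\lambda_p$ is the $p$th moment Lyapunov exponent of the continuous loop. Regard functions on the projective space $\mathbb{RP}^{n-1}$ as even functions of degree zero. The operator
$$\mathcal A\chi=V^{-1}(\mathcal L-\lambda_p)(V\chi)=\mathcal L\chi+\sum_j\frac{V_xG_jx}{V}\,\chi_xG_jx$$
generates a diffusion with smooth coefficients on this compact manifold. Define the continuous function
$$
\psi(x)=\frac1{V(x)}\Big(\sum_j\big(V_x(x)KG_jx\big)^2\Big)^{1/2}. \tag{20}
$$
Let $\Gamma_-$ and $\Gamma_+$ be the minimum and maximum of $\int\psi\,d\nu$ over the invariant probability measures $\nu$ of this diffusion.

**Theorem 4.** Let Assumption 2 hold and $x_0\neq0$. Let $\Lambda^+(\tau)$ and $\Lambda^-(\tau)$ be the supremum and infimum of $\Lambda_p$ over $\mathcal E(\tau)$. As $\tau\to0$, the following hold.

(i) $\Lambda_p=\lambda_p+O(\tau)$, uniformly over $\mathcal S(\tau)$.

(ii) All limit points of
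$$\frac{\Lambda^+(\tau)-\lambda_p}{\kappa\sqrt\tau}\qquad\text{and}\qquad\frac{\lambda_p-\Lambda^-(\tau)}{\kappa\sqrt\tau}$$
lie in $[\Gamma_-,\Gamma_+]$. In particular, if the invariant measure $\nu$ is unique, then
$$
\Lambda^\pm(\tau)=\lambda_p\pm\kappa\Gamma\sqrt\tau+o(\sqrt\tau),\qquad\Gamma=\int\psi\,d\nu. \tag{21}
$$
The same is true if the extrema are taken over periodic event triggers only.

*Proof.* We use a perturbed test function, a standard device of stochastic averaging [14]. There are three steps: a one-interval expansion, the construction of a corrector, and the choice of signs.

*Step 1.* Fix a smooth function $\chi$ on $\mathbb{RP}^{n-1}$. Put
$$U=V(1+\sqrt\tau\chi),\qquad\lambda=\lambda_p+s\sqrt\tau,\qquad c^T=-V_x(\xi)K/V(\xi).$$
For small $\tau$, $U$ is positive off the origin. Note that $|c^Tg(\xi)|=\psi(\xi)$. We claim that, uniformly in $|\xi|=1$, stopping times $\sigma\le\tau$ and bounded $s$,
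$$
\frac{\mathbb Ee^{-\lambda\sigma}U(x(\sigma))-U(\xi)}{V(\xi)}=\big[\sqrt\tau(\mathcal A\chi(\xi)-s)+O(\tau)\big]\mathbb E\sigma+\mathbb E\int_0^\sigma c^Ty\,dt. \tag{22}
$$

The held input may drive $x$ to the origin, where $U$ need not be smooth, so we localize. Let $\tilde U(x)=U(x)\vartheta(x-\xi)$. Here $\vartheta$ is a fixed smooth cutoff, equal to one for $|y|\le1/4$ and to zero for $|y|\ge1/2$. For an integer $q\ge2\vee(p/2)$ we have $|U-\tilde U|\le C|y|^{2q}$. By Lemma 2(a), replacing $U$ by $\tilde U$ costs $O(\tau)\mathbb E\sigma$.

Itô's formula gives
$$\mathbb Ee^{-\lambda\sigma}\tilde U(x(\sigma))-U(\xi)=\mathbb E\int_0^\sigma e^{-\lambda t}D(x)\,dt,$$
where $D=(\mathcal L-\lambda)\tilde U-\tilde U_xKy$ is bounded. For $|y|\le1/4$,
$$(\mathcal L-\lambda)U=\sqrt\tau\,V(\mathcal A\chi-s)-\tau sV\chi,\qquad U_x(x)=V_x(\xi)+O(|y|+\sqrt\tau).$$
Hence
$$D(x)=V(\xi)\big[\sqrt\tau(\mathcal A\chi(\xi)-s)+c^Ty\big]+O(\tau+|y|^2).$$
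This also holds for $|y|>1/4$, because $D$ is bounded. Since $e^{-\lambda t}=1+O(\tau)$, Lemma 2(a) proves (22).

For (i), take $\chi=0$ and a deterministic $\sigma$. By Lemma 2(b), the right side of (22) is $[-s\sqrt\tau+O(\tau)]\sigma$, uniformly for $|s|\le1$. Choose $s=\pm C_0\sqrt\tau$ with $C_0$ large, and apply Lemma 3(i) in both directions.

*Step 2.* Given $\varepsilon>0$, we construct a smooth $\chi_0$ with
$$
\Gamma_--\varepsilon\le\mathcal A\chi_0+\psi\le\Gamma_++\varepsilon. \tag{23}
$$
Take a smooth $\tilde\psi$ uniformly within $\varepsilon/3$ of $\psi$. Let $P_t$ be the semigroup of $\mathcal A$. The function $P_t\tilde\psi$ is jointly smooth in time and space [15, Ch. V]. Thus $\chi_0=\int_0^T(1-t/T)P_t\tilde\psi\,dt$ is smooth, and
$$\mathcal A\chi_0+\tilde\psi=\frac1T\int_0^TP_t\tilde\psi\,dt .$$
By compactness and the Feller property, averaged transition laws with $T\to\infty$ and arbitrary starting points have weak limit points, all of them invariant. So for large $T$ the right side lies everywhere in $[\Gamma_--2\varepsilon/3,\ \Gamma_++2\varepsilon/3]$. This gives (23).

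*Step 3.* If $\mathbb E\sigma>0$, the right side of (22) has the sign of
$$\mathcal A\chi(\xi)+I(\sigma)-s+O(\sqrt\tau),\qquad I(\sigma)=\frac{\mathbb E\int_0^\sigma c^Ty\,dt}{\sqrt\tau\,\mathbb E\sigma}.$$
Lemma 2 gives
$$|I(\sigma)|\le\kappa\psi(\xi)+O(\sqrt\tau),\qquad I(\sigma_c)\ge\kappa\psi(\xi)-\varepsilon,\qquad I(\sigma_{-c})\le-\kappa\psi(\xi)+\varepsilon,$$
with the same $N$ for all $\xi$. Together with (23), this fixes the sign for small $\tau$ in the four cases below. Lemma 3 then gives the last column.

| $\chi$ | $s$ | $\sigma$ | Sign | Conclusion |
|---|---|---|---|---|
| $\kappa\chi_0$ | $\kappa\Gamma_++3\varepsilon$ | arbitrary | $\le0$ | $\Lambda^+\le\lambda$ |
| $\kappa\chi_0$ | $\kappa\Gamma_--3\varepsilon$ | $\sigma_c$ | $\ge0$ | $\Lambda^+\ge\lambda$ |
| $-\kappa\chi_0$ | $-\kappa\Gamma_+-3\varepsilon$ | arbitrary | $\ge0$ | $\Lambda^-\ge\lambda$ |
| $-\kappa\chi_0$ | $-\kappa\Gamma_-+3\varepsilon$ | $\sigma_{-c}$ | $\le0$ | $\Lambda^-\le\lambda$ |

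Letting $\tau\to0$ and then $\varepsilon\to0$ proves (ii). ∎

**Remark 3.** The hypotheses of (21) hold in standard situations.

- Suppose $x,G_1x,\dots,G_mx$ span $\mathbb R^n$ for every $x\ne0$. The projective operator is then elliptic. For every $p$, the Krein–Rutman theorem provides $V$, and $\nu$ is unique with full support.
- Let $p=2$, and suppose $F,G_1,\dots,G_m$ have no common nontrivial invariant subspace. The map $P\mapsto F^TP+PF+\sum_jG_j^TPG_j$ has a Perron eigenvector $P\ge0$. Its kernel is invariant under $F$ and the $G_j$, so $P>0$. Thus $V=x^TPx$ satisfies Assumption 2.
- Suppose the Lie algebra generated by $I$, $F-\frac12\sum_jG_j^2$ and the $G_j$ maps each $x\neq0$ onto $\mathbb R^n$. This condition is generic and implies the irreducibility just used. Under it, projective space contains exactly one invariant control set [16], and hence there is exactly one invariant probability measure [17]. This also applies to $\mathcal A$, since adding drift along the noise fields changes neither the rank condition nor the control sets.

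Thus (21) holds for a generic linear plant when $p=2$. In the elliptic case with $p=2$, $\Gamma$ vanishes only if every $PKG_j$ is skew-symmetric.

## VI. Illustrative examples

**Example 1.** The first benchmark of [3] has $f(x)=Ax$ and $g(x)=Gx$, with
$$A=\begin{bmatrix}1&-1\\1&-5\end{bmatrix},\qquad G=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad K=\begin{bmatrix}-10&0\\0&0\end{bmatrix}.$$
Here $F+F^T+G^TG=\operatorname{diag}(-16,-8)$. We may take $\alpha=4$, $b=10$, $\gamma=\sqrt2$ and $\ell=\|F\|=2+5\sqrt2$.

Theorem 1 certifies $\tau=0.0257$ for scheduled sampling and $\tau=0.0225$ for every sequence in $\mathcal E(\tau)$. The bounds in [2] and [3] are $0.0074$ and $0.0116$, for deterministic sampling only. For this linear plant under deterministic sampling, the method of [4] is also available. Our figures hold for every nonlinear plant with the same constants.

**Example 2.** Let $n=2$, $m=1$, $F=-\frac12\gamma^2I$ and $K=\operatorname{diag}(-b,0)$, and let $G_1$ be $\gamma$ times the rotation by a right angle. The continuous loop is a Brownian motion on a circle, so $|x(t)|$ is constant.

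For every $p>0$ we have $V=|x|^p$ and $\lambda_p=0$, and $\nu$ is uniform in the polar angle $\varphi$. Formula (20) gives $\psi=pb\gamma|\cos\varphi\sin\varphi|$. Hence
$$\Lambda^\pm(\tau)=\pm\frac{\kappa\,p\,b\,\gamma}{\pi}\sqrt\tau+o(\sqrt\tau).$$
With the same gain and timeout, the trigger (7) makes the $p$th moment grow or decay exponentially, according to the sign chosen for $c$. Scheduled sampling can produce only rates of order $\tau$.

## VII. Conclusion and future work

For the class of [3] and a small decay rate, the allowable interval is linear in the decay rate under scheduled sampling and quadratic under arbitrary event triggering. The quadratic law has an exact constant, and a modified hold avoids it. The same constant governs the extreme moment exponents of the linear plants covered by (21).

The constant for $T_{\mathcal S}$ is determined here only within a factor of three. We have also not treated nonlinear feedback laws or the analogue of (21) for the almost sure exponent.

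## Appendix

*Proof of Lemma 1.* Let $Z$ be standard normal and put $J(u)=\mathbb E(Z-u)_+^3$. Then
$$
\begin{aligned}
J(-\kappa)&=(\kappa^3+3\kappa)\Phi(\kappa)+(\kappa^2+2)\Phi'(\kappa),\\
-J'(-\kappa)&=3(\kappa^2+1)\Phi(\kappa)+3\kappa\Phi'(\kappa).
\end{aligned}
$$
So (4) says that $J(-\kappa)=-\kappa J'(-\kappa)$. The strictly convex function $h(u)=u+\kappa J(u)/J(-\kappa)$ therefore satisfies $h(-\kappa)=h'(-\kappa)=0$. Define
$$\hat H(r,z)=r^{3/2}h(z/\sqrt r)=rz+\frac{\kappa}{J(-\kappa)}\,\mathbb E(\sqrt rZ-z)_+^3 .$$
It solves $\hat H_r=\frac12\hat H_{zz}+z$.

(i) By scaling, take $a=1$. Let $H=\hat H$ where $z>-\kappa\sqrt r$, and $H=0$ elsewhere. For $r>0$, $H$ is nonnegative, convex in $z$, and $C^1$ with locally Lipschitz derivatives. Also $0\le H_z\le r$. Off the curve $z=-\kappa\sqrt r$,
$$-H_r+\tfrac12\varsigma H_{zz}+z\le0\qquad\text{for all }\varsigma\in[0,1].$$
After convolution with a symmetric mollifier, this inequality holds everywhere away from $r=0$.

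Fix $\tau'>\tau$. Apply Itô's formula to the mollified function along $(\tau'-t,\ M(t)-\kappa\sqrt{\tau'})$, drop the nonnegative terminal value, and remove the mollification. We obtain
$$\mathbb E\int_0^\sigma\big(M-\kappa\sqrt{\tau'}\big)\,dt\le H\big(\tau',-\kappa\sqrt{\tau'}\big)=0 .$$
Let $\tau'\downarrow\tau$, and repeat the argument for $-M$.

(ii) Let $\rho=\inf\{s\in[0,1]:\beta(s)<\kappa'-\kappa\sqrt{1-s}\}\wedge1$. The process
$$\hat H(1-s,\beta(s)-\kappa')+\int_0^s(\beta-\kappa')\,dt$$
is a martingale on $[0,1]$. Its first term vanishes at $\rho$. Indeed, either the path lies on the curve, or $\rho=1$ and $\beta(1)\ge\kappa'$. Hence
$$\mathbb E\int_0^\rho(\beta-\kappa')\,ds=h(-\kappa')>0 .$$
The set of times defining $\rho$ is relatively open, so $R(\beta)\to\rho$ as $N\to\infty$. Dominated convergence completes the proof. ∎
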